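# Near-Optimal Dimension of Vector Dominance Encoders For Soft Set Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems for soft set containment encode a query and a document, each a bag of embedded items, as two vectors. They then test for elementwise dominance, or rank by hinge distance. We determine how long these vectors must be. Call a document relevant if the query items can be matched one-to-one to its items within distance $r$, and irrelevant if this is impossible even within distance $cr$. For bags of at most $k$ items from a vocabulary of polynomial size, the optimal worst-case dimension of a dominance test is $\exp(\widetilde\Theta(k/c))$. The lower bound holds for arbitrary encoders of unlimited precision, on unit vectors in $O(\log k)$ dimensions. Sum pooling attains the upper bound in every metric space. The dimension stays exponential when a $\widetilde\Omega(1/c)$ fraction of the items must be unmatched in an irrelevant pair, and drops to the vocabulary size when that fraction is larger by logarithmic factors. Graded scores meet a related obstacle: every bounded inner product score, and hence every asymmetric LSH, separates relevant from irrelevant documents by at most $\exp(-\Omega(k^{1/3}/c))$. We also determine the dimension needed to embed bottleneck distance into $\ell_\infty$, up to a logarithmic factor in the exponent.

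## 1 Introduction

Let a query $q$ and a document $x$ be bags (multisets) of embedded items. The document contains the query *softly* if every query item has its own nearby substitute in the document. For example, a basket with two tubes of toothpaste is softly contained in a basket with two tubes of another brand, but not in a basket with one tube.

Following work on order embeddings [2], Roy et al. [1] map the two bags to vectors $f(q),g(x)\in\mathbb R^K$ and use the test $f(q)\le g(x)$ in place of containment. They design an index for the graded form of this test, the **hinge distance**

$$d(q,x)=\sum_{i\in[K]}\big[f_i(q)-g_i(x)\big]_+ . \tag{1}$$

Their guarantees begin after the bags have been encoded. Whether encoders of moderate dimension can represent soft containment is left to training.

**Our goal** We want the smallest $K$ for which such encoders exist, with no restriction on architecture, precision or running time. We allow any answer on pairs that can be matched within distance $cr$ but not within distance $r$.

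**Prior work and its limitations** Two neighboring problems are easy on a vocabulary of $n$ items. If substitutes must be identical, the histogram is an encoder with $K=n$, and Sarangi et al. [3] show that this is optimal for bags of unbounded size. If one document item may serve many query items, $K=n$ again suffices: the document marks every vocabulary item within distance $r$ of it. Embeddings of Hausdorff distance [4] and the recent lower bounds for Chamfer similarity [5] concern this second, many-to-one setting. When substitutes are both approximate and one-to-one, we know of no earlier lower bound above $n$. Hall's theorem gives an upper bound of $n^k$.

### 1.1 Our contributions

**An exponential lower bound for all encoders** A dominance test needs $K\ge e^{k/30c}/30c$ on a vocabulary of at most $2ck$ items (Theorem 3.3). Polynomial dimension therefore forces $c=\Omega(k/\log k)$.

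**Near-optimality of sum pooling** On every vocabulary, $K=n^{O(\lceil k/c\rceil)}$ suffices (Theorem 3.5). The encoders add up fixed $0/1$ item features. In the worst case, no architecture improves on them by more than a factor $O(\log n)$ in the exponent.

**A threshold in the number of unmatched items** Suppose we need only reject pairs that leave $\Delta$ items unmatched. The dimension remains $e^{\Omega(k/c)}$ up to $\Delta=\Theta(k/(c\log 2c))$. It is at most $n$ from $\Delta=\Theta(k\log(nc)/c)$ onward (Theorem 3.6).

**Limits of graded scores** Hinge distance, cosine similarity and asymmetric LSH (ALSH) can rank relevant documents first only by a superpolynomially small normalized margin, in any dimension (Section 4.1).

**Embedding of bottleneck distance** The same trade-off governs embeddings of bottleneck distance into $\ell_\infty^K$ with distortion $c$ (Section 4.2).

## 2 Preliminaries

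**Notation** A *vocabulary* is a metric space $(V,\mathrm{dist})$ with $n$ items. Sizes of bags count multiplicity. We write $[K]=\{1,\dots,K\}$ and $[a]_+=\max(a,0)$. We identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$, and $|t|$ denotes the integer sum of the entries of $t$.

### 2.1 Soft set containment

The *deficiency* $\mathrm{def}_r(q,x)$ is the least number of items of $q$ left out by a one-to-one matching to $x$ that uses only pairs at distance at most $r$. Roy et al. leave soft containment informal. We take it to mean $\mathrm{def}_r(q,x)=0$. At $r=0$ this is the set or multiset containment that defines their relevance labels.

We use the deficiency form of Hall's theorem [6]:

$$\mathrm{def}_r(q,x)=\max_{S\subseteq q}\Big(|S|-\#\{v\in x:\mathrm{dist}(v,S)\le r\}\Big). \tag{2}$$

### 2.2 Problem statement

Fix $r>0$, $c\ge1$ and integers $k,\Delta\ge1$. A pair of bags of size at most $k$ is *relevant* if $\mathrm{def}_r(q,x)=0$. It is *irrelevant* if $\mathrm{def}_{cr}(q,x)\ge\Delta$.

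**Definition 2.1** (Dominance encoder). A $(k,r,c,\Delta)$-encoder of dimension $K\ge1$ is a pair of maps $f,g$ from bags to $\mathbb R^K$ such that

- if $(q,x)$ is relevant, then $f_i(q)\le g_i(x)$ for every $i$;
- if $(q,x)$ is irrelevant, then $f_i(q)>g_i(x)$ for some $i$.

The maps may depend on the vocabulary and on all parameters.

**Why is counting Hall inequalities not enough?** Eq. (2) lists exponentially many constraints, but an encoder need not test them separately. It sees its whole bag, so it could cluster the items and report only the cluster sizes. A lower bound must rule out all such adaptive summaries.

## 3 Dimension of dominance encoders

**Overview of our approach** The lower bound has two steps. First, we build irrelevant pairs $(q_t,x_t)$ indexed by a discrete torus, such that $(q_t,x_{t'})$ is relevant whenever $t'$ is slightly ahead of $t$. The indices rejected by one coordinate then contain no cycle of forward steps. Second, a rank computation shows that such sets are exponentially small. For the upper bound, we show that the slack $c$ lets us test Eq. (2) only on unions of $O(\lceil k/c\rceil)$ balls.

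### 3.1 Design of a hard vocabulary

Fix integers $L\ge4$ and $p\ge2$, and put $r=\pi/L$. Take unit vectors $u_1,\dots,u_p$ with pairwise inner products at most $1/2$. Normalized random sign vectors in dimension $\lceil16\ln p\rceil$ have this property with positive probability, by Hoeffding's inequality. The vocabulary consists of points on $p$ meridians of a sphere:

$$v_{j,a}=\big(\cos(\pi a/L),\ \sin(\pi a/L)\,u_j\big),\qquad j\in[p],\quad 0\le a\le L.$$

The meridians share the north pole ($a=0$) and the south pole ($a=L$), so $n\le pL$. We need two facts.

- **(F1)** Consecutive points on a meridian are at distance less than $r$.
- **(F2)** Let $a\le L/2\le a'$. If $j\ne j'$, or if one of the two points is a pole, then $\|v_{j,a}-v_{j',a'}\|\ge1$. Indeed, their inner product is at most $1/2$.

A state $t\in\mathbb Z_L^p$ places one item, called *traveller* $j$, at $v_{j,t_j}$ for each $j$. Given an integer $1\le D\le p$, define

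$$\begin{aligned}
q_t&=\text{the travellers, and }\lfloor |t|/L\rfloor+D\text{ extra north poles},\\
x_t&=\text{the travellers, }\lfloor |t|/L\rfloor\text{ extra north poles, and }p\text{ south poles}.
\end{aligned}\tag{3}$$

Both bags have at most $3p$ items.

**Proposition 3.1.** (Proven in Appendix C.1) Let $z\in\{0,1\}^p$, with $|z|$ divisible by $L$. For every $t$ and every $\rho\in[r,1)$,

$$\mathrm{def}_\rho(q_t,x_{t+z})=\big[D-|z|/L\big]_+ .$$

Thus $L$ small steps, taken on different meridians, make up for one missing item.

### 3.2 Computation of the lower bound

Split the meridians into $2\Delta$ blocks of size $B$. Let $\mathcal T_0$ be the set of vectors in $\mathbb Z_L^B$ whose sum is divisible by $L$, and let $\mathcal T=\mathcal T_0^{2\Delta}$. For $t,t'\in\mathcal T$, draw an arc $t\to t'$ if $t'-t\in\{0,1\}^p$ modulo $L$ and the two states differ in at least $\Delta$ blocks.

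**Proposition 3.2.** (Proven in Appendix C.2) If $A\subseteq\mathcal T$ contains no directed cycle, then $|A|\le(4Le^{-B/L})^\Delta\,|\mathcal T|$.

**Theorem 3.3.** (Proven in Appendix C.3) For all $k$, $c$ and $\Delta$, there are a radius $r$ and a vocabulary of at most $2ck$ unit vectors in $\mathbb R^{O(\log k)}$ on which every $(k,r,c,\Delta)$-encoder has

$$K\ \ge\ K_0:=\exp\Big(\frac{k}{30c}-\Delta\ln(30c)\Big).$$

More strongly, there is a fixed list of irrelevant pairs such that any $f,g$ accepting all relevant pairs reject at most a $K/K_0$ fraction of the list.

By averaging, the second statement also covers randomized encoders without false negatives. Repeated items are not essential. The proof uses only (F1), (F2) and the strict inequality $cr<1$, so each pole can be replaced by $k$ distinct points sufficiently close to it. All bags then become sets.

### 3.3 Design of sum-pooled encoders

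Now let $V$ be any vocabulary. Let $\Gamma$ be the graph joining items at distance at most $r$. Write $\mathrm{Ball}(v,R)$ for the ball of integer radius $R$ in its shortest-path distance. For $U\subseteq V$, set

$$f_U(q)=\#\{v\in q:\mathrm{Ball}(v,1)\subseteq U\},\qquad g_U(x)=\#\{v\in x:v\in U\}. \tag{4}$$

Every relevant pair has $f_U(q)\le g_U(x)$, because the partner of each counted query item lies in $U$. Let $\mathcal U$ be the family of nonempty unions of at most $\lceil24k/c\rceil$ balls.

**Proposition 3.4.** (Proven in Appendix C.4) For every nonempty $S\subseteq V$ with $|S|\le k$, there are pairwise disjoint sets $U_i\in\mathcal U$ with two properties. Every $\mathrm{Ball}(s,1)$ with $s\in S$ lies in one of them. All their points are within graph distance $c$ of $S$.

**Theorem 3.5.** (Proven in Appendix C.5) For every vocabulary and all $k,r,c$, the coordinates (4) with $U\in\mathcal U$ form a $(k,r,c,1)$-encoder of dimension $K\le n^{2\lceil24k/c\rceil}$.

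This is also an encoder for every larger $\Delta$. Hence, when $n\ge2ck$ and $\Delta\le k/(60c\ln(30c))$, the optimal dimension $K^*$ for the worst vocabulary of size at most $n$ satisfies

$$\frac{k}{60c}\ \le\ \ln K^*\ \le\ \frac{50k}{c}\ln n .$$

A slightly larger $\Delta$ removes the exponential cost.

**Theorem 3.6.** (Proven in Appendix C.6) Let $c\ge2$ and $\Delta\ge10k\ln(nc)/c$. For every vocabulary and every $r$, there is a sum-pooled $(k,r,c,\Delta)$-encoder of dimension $n$.

## 4 Graded scores

### 4.1 Ranking by inner product, ALSH and hinge distance

A ranking system need not give relevant pairs hinge distance zero, so Theorem 3.3 does not apply to it directly. In this subsection $\Delta=1$.

Call a score *bounded* if it has the form $\langle\phi(q),\psi(x)\rangle$, for real vectors of norm at most $1$ in any dimension. It has *margin* $\gamma$ if, for each query, every relevant document scores at least $\gamma$ more than every irrelevant document.

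**Theorem 4.1.** (Proven in Appendix C.7) Suppose $m=\lfloor k^{1/3}/(17c)\rfloor\ge1$. There are a radius $r$, a vocabulary of at most $2ck$ points in $\mathbb R^{O(\log k)}$, a set of queries, and a corpus of at most $(5c)^{k/3}$ documents, on which every bounded score has margin at most $2^{2-m}$.

**Corollary 4.2.** (Proven in Appendix C.8) The following hold for these queries and documents.

1. If an ALSH has collision probability at least $p_1$ on relevant pairs and at most $p_2$ on irrelevant pairs, then $p_1-p_2\le2^{2-m}$.
2. For any encoders into $[0,T]^K$, the normalized dominance similarity $1-d(q,x)/(KT)$ has margin at most $2^{2-m}$.
3. Let $f,g$ map into $\mathbb R^K$. Suppose each query has a threshold $\tau(q)>0$ with $d(q,x)\le(1-\gamma)\tau(q)$ for relevant $x$, and $d(q,x)\ge\tau(q)$ for irrelevant $x$. Then $K\ge\gamma\,2^{m-2}/(k\log_2 5c)$.

### 4.2 Embedding of bottleneck distance

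For bags of exactly $k$ items, the bottleneck distance $d_\infty(q,x)$ is the least $r$ with $\mathrm{def}_r(q,x)=0$. Its many-to-one counterpart, Hausdorff distance, embeds isometrically into $\ell_\infty^n$.

**Theorem 4.3.** (Proven in Appendix C.9) Let $k\ge6$ and $c\ge2$. For every vocabulary, $d_\infty$ embeds into $\ell_\infty^K$ with distortion $c$ and $K\le k\,n^{2+2\lceil48k/c\rceil}$. For some vocabulary of $O(ck)$ unit vectors, every embedding with distortion $c$ has $K\ge e^{k/84c}/(12ck)$.

## 5 Conclusion

One coordinate per vocabulary item suffices for one-to-one containment of identical items, and for many-to-one containment of similar items. One-to-one containment of similar items needs $\exp(\widetilde\Theta(k/c))$ coordinates in the worst case, whatever the encoder. To obtain a small dominance encoder for every vocabulary, one must tolerate about a $1/c$ fraction of unmatched items. With that tolerance, sum pooling is enough.

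# Appendix

## A Limitations of our work

**(1)** The bounds on $\ln K^*$ differ by a factor $O(\log n)$. The threshold in $\Delta$ is also located only up to logarithmic factors.

**(2)** Theorem 3.3 permits false positives but not false negatives. We do not treat randomized encoders with constant error on both sides. These can simulate Arthur–Merlin communication protocols for irrelevance, so such a result would require a lower bound in that model.

**(3)** Section 4.1 bounds margins. It does not exclude low-dimensional scores with extremely small margins, and we do not claim that the exponent $1/3$ is optimal.

**(4)** The lower bounds concern constructed instances. They do not predict accuracy on a particular dataset.

## B Further discussion on related work

**Order dimension and cycles on the torus** Bounding the dimension of an order through alternating cycles is classical [7]. The rank argument behind the matrix $N$ in Appendix C.2 comes from work on Sperner capacity [8, 9]. Bollobás et al. [10] bound subsets of the torus that have no winding cycles, and the growth argument in Appendix C.9 is in that spirit. Our additions are the realization of this torus by soft containment and the extension to large $\Delta$.

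**Matching and decompositions** Indyk and Venkatasubramanian [11] used Hall's theorem to turn a relaxed bottleneck matching problem into a combinatorial one. The merging of balls in Appendix C.4 is the device familiar from Cartan's lemma, and choosing a radius by averaging is standard in metric decompositions. The weights in Appendix C.6 are those of the exponential mechanism [12].

**Margins** Theorem 4.1 follows Sherstov's plan of deriving margin bounds from threshold degree [14]. The new part is a construction that hides Boolean inputs in pairs of nearby states, so that the promise with factor $c$ holds.

## C Proofs of the technical results

### C.1 Proof of Proposition 3.1

Put $t'=t+z$. Say that $j$ *wraps* if $t_j=L-1$ and $z_j=1$, and let $w$ be the number of such indices. Then $|t'|=|t|+|z|-Lw$.

In $x_{t'}$, the wrapped travellers sit at the north pole. Call them and the extra north poles *free*. The number of free items is

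$$w+\lfloor|t'|/L\rfloor=\lfloor|t|/L\rfloor+|z|/L. \tag{5}$$

For the upper bound, match each non-wrapping traveller of $q_t$ to the same traveller of $x_{t'}$. Match each wrapping traveller to its own south pole. By (F1), these pairs are within distance $r$. Match as many extra north poles of $q_t$ as possible to free items. By (3) and (5), exactly $[D-|z|/L]_+$ remain.

For the lower bound, let $J=\{j:t_j\le L/2\}$. Let $S\subseteq q_t$ consist of the extra north poles and the travellers in $J$, so that $|S|=|J|+\lfloor|t|/L\rfloor+D$.

Consider an item of $x_{t'}$ that is neither free nor a traveller in $J$. It is a south pole, or a traveller $j\notin J$ with $t'_j\ge t_j>L/2$. By (F2), its distance from $S$ is at least $1>\rho$. So at most $|J|+\lfloor|t|/L\rfloor+|z|/L$ items are within distance $\rho$ of $S$. Eq. (2) gives a deficiency of at least $D-|z|/L$. ∎

### C.2 Proof of Proposition 3.2

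Put $\eta=Le^{-B/L}$. We may assume $\eta\le1$. With $\zeta=e^{2\pi\sqrt{-1}/L}$, define a matrix on $\mathcal T_0\times\mathcal T_0$ by

$$N(s,s')=\prod_{j=1}^{B}\ \prod_{a=2}^{L-1}\frac{\zeta^{s'_j-s_j}-\zeta^a}{1-\zeta^a}.$$

Its diagonal entries are $1$, and $N(s,s')=0$ unless $s'-s\in\{0,1\}^B$.

The $j$-th factor is a polynomial of degree $L-2$ in $\zeta^{s'_j}\zeta^{-s_j}$. Expanding the product writes $N$ as a sum of $(L-1)^B$ matrices of rank at most one. Since $|\mathcal T_0|=L^{B-1}$,

$$\operatorname{rank}N\le(L-1)^B\le\eta\,|\mathcal T_0|.$$

For $J\subseteq[2\Delta]$, let $M_J$ be the tensor product that has the factor $I-N$ in the blocks of $J$, and $N$ in all other blocks. Put $M=\sum_{|J|<\Delta}M_J$. There are at most $4^\Delta$ terms, and each has at least $\Delta$ factors equal to $N$. Thus

$$\operatorname{rank}M\le(4\eta)^\Delta|\mathcal T|.$$

Write $t^i$ for block $i$ of $t$, and let $E$ be the set of blocks where $t$ and $t'$ differ. The matrix $I-N$ is zero on the diagonal and equals $-N$ elsewhere. Therefore

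$$M(t,t')=\prod_iN(t^i,t'^i)\cdot\sum_{J\subseteq E,\ |J|<\Delta}(-1)^{|J|}.$$

This equals $1$ when $E=\emptyset$. It equals $0$ when $0<|E|<\Delta$, and also when $t'-t\notin\{0,1\}^p$. So every nonzero entry off the diagonal corresponds to an arc.

List $A$ in topological order. The submatrix of $M$ on $A\times A$ is then triangular with unit diagonal. Hence $|A|\le\operatorname{rank}M$. ∎

### C.3 Proof of Theorem 3.3

We may assume $K_0>1$, and hence $k>30\Delta$. Choose

$$L=\lceil4c\rceil\le5c,\qquad B=\lfloor k/(6\Delta)\rfloor,\qquad p=2\Delta B\le k/3,\qquad D=\Delta.$$

The bags (3) have at most $k$ items, $n\le pL\le2ck$, and $cr\le\pi/4<1$.

Proposition 3.1 with $z=0$ shows that $(q_t,x_t)$ is irrelevant for every $t\in\mathcal T$. These pairs form our list.

Suppose $t\to t'$ is an arc, and let $z=t'-t$. Every nonzero block of $z$ has a sum that is a positive multiple of $L$. So $|z|$ is a multiple of $L$ and is at least $\Delta L$. By Proposition 3.1, $(q_t,x_{t'})$ is relevant.

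Let $f,g$ accept all relevant pairs, and put $A_i=\{t\in\mathcal T:f_i(q_t)>g_i(x_t)\}$. Every arc $t\to t'$ inside $A_i$ satisfies

$$f_i(q_t)\le g_i(x_{t'})<f_i(q_{t'}).$$

Hence $A_i$ has no directed cycle. Apply Proposition 3.2, using $\Delta B\ge k/6-\Delta$ and $4\le L\le5c$:

$$\frac{|A_i|}{|\mathcal T|}\le(4Le^{1/L})^\Delta e^{-k/6L}\le(30c)^\Delta e^{-k/30c}=\frac1{K_0}.$$

A union bound over the $K$ coordinates proves both statements. ∎

### C.4 Proof of Proposition 3.4

All distances in this proof are graph distances. If $c<6$, the union of the unit balls around $S$ belongs to $\mathcal U$ and suffices. Otherwise put $\ell=\lfloor c/6\rfloor\ge c/12$.

*Merging.* Suppose $\mathrm{Ball}(a,R)$ and $\mathrm{Ball}(b,R')$ intersect. A shortest path from $a$ to $b$ has length at most $R+R'$, so it contains a vertex $y$ within $R'$ of $a$ and within $R$ of $b$. Both balls lie in $\mathrm{Ball}(y,R+R')$.

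Start with the unit balls around $S$. Call a ball *small* if its radius is less than $\ell$, and *large* otherwise. While two small balls intersect, replace them by one ball as above. When this stops:

- the radii sum to at most $k$, and each is less than $2\ell$;
- each ball contains a point of $S$;
- each $\mathrm{Ball}(s,1)$ with $s\in S$ lies in some ball;
- the small balls are pairwise disjoint.

If no ball is large, the small balls are the required sets.

*Choosing a boundary.* Otherwise, let $Z$ be the union of the large balls. For $\rho\in\{0,\dots,\ell-1\}$, let $Z_\rho$ be the set of points within $\rho$ of $Z$. This is the union of the large balls with their radii increased by $\rho$.

Say that $\rho$ *cuts* a small ball if the ball meets both $Z_\rho$ and its complement. On a ball of radius $R$, the distance to $Z$ is infinite throughout or varies by at most $2R$. So at most $2R$ values of $\rho$ cut it.

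Let $k_1$ and $k_2$ be the total radii of the large and small balls. There are at most $k_1/\ell$ large balls. By averaging, some $\rho$ cuts at most $2k_2/\ell$ small balls. Fix this $\rho$, and let $U_0$ be the union of $Z_\rho$ and the cut balls. It is a union of at most $2k/\ell\le24k/c$ balls.

Let $U_1,U_2,\dots$ be the small balls disjoint from $Z_\rho$. They are disjoint from one another and from $U_0$, and all other balls lie in $U_0$. Every ball used has radius less than $3\ell$ and contains a point of $S$. So all its points are within $6\ell\le c$ of $S$. ∎

### C.5 Proof of Theorem 3.5

There are at most $n^2$ distinct balls, which gives the bound on $|\mathcal U|$. Relevant pairs are accepted, as noted after (4).

Suppose $\mathrm{def}_{cr}(q,x)\ge1$. By (2), there is a sub-bag $S\subseteq q$ with fewer than $|S|$ items of $x$ within distance $cr$ of it. Apply Proposition 3.4 to the set underlying $S$. Graph distance at most $c$ implies distance at most $cr$. Since the sets $U_i$ are disjoint,

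$$\sum_i f_{U_i}(q)\ \ge\ |S|\ >\ \sum_i g_{U_i}(x).$$

So some coordinate rejects the pair. ∎

### C.6 Proof of Theorem 3.6

Rescale so that $r=1$. Put $R=(c-1)/2$ and $\beta=\ln(nc)/R$. For $u,v\in V$, define

$$w_u(v)=\frac{e^{-\beta\,\mathrm{dist}(u,v)}}{\sum_{u'\in V}e^{-\beta\,\mathrm{dist}(u',v)}}.$$

The encoders have one coordinate for each $u\in V$:

$$f_u(q)=e^{-2\beta}\!\!\sum_{\substack{v\in q\\ \mathrm{dist}(u,v)\le R}}\!\!w_u(v),\qquad g_u(x)=\!\!\sum_{\substack{v\in x\\ \mathrm{dist}(u,v)\le R+1}}\!\!w_u(v).$$

If $\mathrm{dist}(v,v')\le1$, then $w_u(v)\le e^{2\beta}w_u(v')$. Summing over a matching shows that relevant pairs are accepted.

Conversely, suppose $f(q)\le g(x)$, and fix $S\subseteq q$. Add the inequalities for all $u$ within $R$ of $S$. The denominator of $w_u(v)$ is at least $1$, so each $v$ gives total weight at most $ne^{-\beta R}=1/c$ to points farther than $R$ from it. Thus the left side is at least $e^{-2\beta}(1-1/c)|S|$. The right side is at most the number of items of $x$ within $2R+1=c$ of $S$. By (2),

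$$\mathrm{def}_c(q,x)\le k\Big(2\beta+\frac1c\Big)\le\frac{k(8\ln(nc)+1)}{c}<\Delta.\qquad∎$$

### C.7 Proof of Theorem 4.1

We use the following theorem of Minsky and Papert [13]. For $y\in\{0,1\}^{m\times4m^2}$, let $\mathrm{MP}(y)=1$ if every row of $y$ contains a $1$, and $\mathrm{MP}(y)=0$ otherwise. Every real polynomial that is positive where $\mathrm{MP}=1$ and negative where $\mathrm{MP}=0$ has degree at least $m$.

*The instance.* Put $L=\lceil4c\rceil$ and $H=2L(L+1)$. Take $m$ copies of the vocabulary of Section 3.1, with centers spaced $3$ apart on a line. Different copies are at distance at least $1>cr$, so their deficiencies add.

Each copy has $4m^2$ *groups* of meridians. Each group has $H$ *cells*, and each cell has $L+1$ meridians. So one copy has $p=8m^2L(L+1)^2$ meridians. Set $D=4m^2H/L+1\le p$.

For $t\in\mathbb Z_L^{mp}$, let $q_t$ and $x_t$ be the unions of the bags (3) over all copies. Their sizes are at most $3mp\le4320\,m^3c^3\le k$. In particular $mp\le k/3$, which gives the stated sizes of the vocabulary and the corpus.

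Given $y$, draw $z\in\{0,1\}^{mp}$ independently over the groups. In group $j$ of copy $i$:

- if $y_{ij}=0$, each cell independently gets a single $1$ in a uniformly random position;
- if $y_{ij}=1$, do the same, and then fill one uniformly random cell entirely with $1$s.

The group has sum $H+Ly_{ij}$. By Proposition 3.1, copy $i$ of the pair $(q_t,x_{t+z})$ has deficiency $[1-\sum_jy_{ij}]_+$, at both radii $r$ and $cr$. So the pair is always relevant if $\mathrm{MP}(y)=1$, and always irrelevant otherwise.

Take a bounded score with margin $\gamma$. With $t$ uniform and independent of $z$, put

$$F(y)=\mathbb E_{t,z}\,\langle\phi(q_t),\psi(x_{t+z})\rangle .$$

The distribution of the query does not depend on $y$. Hence there is a number $\theta$ such that

$$F(y)\ge\theta+\gamma\ \text{ if }\mathrm{MP}(y)=1,\qquad F(y)\le\theta\ \text{ if }\mathrm{MP}(y)=0. \tag{6}$$

*Fourier expansion.* Expand $t\mapsto\phi(q_t)$ and $t\mapsto\psi(x_t)$ in the characters of $\mathbb Z_L^{mp}$, with $\zeta$ as in Appendix C.2. Parseval's identity and Cauchy–Schwarz give

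$$\mathbb E_t\,\langle\phi(q_t),\psi(x_{t+z})\rangle=\sum_\omega a_\omega\zeta^{\omega\cdot z},\qquad\sum_\omega|a_\omega|\le1. \tag{7}$$

Fix $\omega$. For a cell $e$, let $\xi_1,\dots,\xi_{L+1}$ be the values $\zeta^{\omega_j}$ on its meridians. Let $\alpha_e$ be their mean and $\beta_e$ their product. Then $\mathbb E_z\,\zeta^{\omega\cdot z}$ is a product over groups, and a group with input bit $b$ contributes the factor

$$P(b)=\prod_e\alpha_e+\frac bH\sum_e(\beta_e-\alpha_e)\prod_{e'\ne e}\alpha_{e'}. \tag{8}$$

*Bounding one factor.* Distinct $L$-th roots of unity are at distance at least $4/L$. Also $\xi_i=\xi_i^{L+1}$. Replacing the factors of $\beta_e$ by $\xi_i$ one at a time gives

$$|\beta_e-\xi_i|\le\sum_j|\xi_j-\xi_i|\le\frac L4\sum_j|\xi_j-\xi_i|^2.$$

The mean of $|\xi_j-\xi_i|^2$ over all $i,j$ is $2(1-|\alpha_e|^2)\le4(1-|\alpha_e|)$. Averaging over $i$, we obtain

$$|\beta_e-\alpha_e|\le L(L+1)(1-|\alpha_e|)=\tfrac H2(1-|\alpha_e|).$$

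So for every *complex* $b$ with $|b|\le2$,

$$|P(b)|\le\prod_e|\alpha_e|+\sum_e(1-|\alpha_e|)\prod_{e'\ne e}|\alpha_{e'}|\le1.$$

The last step holds because these terms are among those in the expansion of $\prod_e\big(|\alpha_e|+(1-|\alpha_e|)\big)=1$.

*Truncation.* By (7) and (8), the multilinear extension of $F$ has modulus at most $1$ whenever all its variables have modulus at most $2$. Its coefficients are real, since $F$ is real on Boolean inputs.

Let $F_h$ be its homogeneous part of degree $h$. For Boolean $y$, Cauchy's estimate for $\lambda\mapsto F(\lambda y)$ on $|\lambda|=2$ gives $|F_h(y)|\le2^{-h}$. Therefore $G=\sum_{h<m}F_h$ is within $2^{1-m}$ of $F$ on Boolean inputs.

If $\gamma>2^{2-m}$, then by (6) the polynomial $G-\theta-\gamma/2$ is positive where $\mathrm{MP}=1$ and negative where $\mathrm{MP}=0$. Its degree is less than $m$, a contradiction. ∎

### C.8 Proof of Corollary 4.2

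The negative of a bounded score is bounded. So is an average of bounded scores: concatenate their vectors, scaled by the square roots of the weights. All averages below are finite, since there are finitely many queries and documents.

(1) For fixed hash functions, the collision indicator is an inner product of two standard basis vectors. So the collision probability is a bounded score.

(2) For uniform $i\in[K]$ and $u\in[0,T]$, we have $d(q,x)/(KT)=\mathbb E\big[\mathbf 1[f_i(q)>u]\,\mathbf 1[g_i(x)\le u]\big]$. This is a bounded score. Negating it and adding $1$ gives the similarity, and adding a constant does not change a margin.

(3) Define

$$s(q,x)=\sum_i\min\Big(1,\frac{[f_i(q)-g_i(x)]_+}{\tau(q)}\Big)=\sum_i\int_0^1\mathbf 1\big[f_i(q)-u\,\tau(q)>g_i(x)\big]\,du .$$

Then $s\le1-\gamma$ on relevant pairs and $s\ge1$ on irrelevant pairs.

Fix $i$ and $u$, and sort the corpus $X$ by $g_i$. For each query, the indicator selects a prefix of this list. Put $\Lambda=\lceil\log_2|X|\rceil+1\le k\log_2 5c$. Every prefix is a disjoint union of at most $\Lambda$ dyadic intervals, and every document lies in $\Lambda$ dyadic intervals. So the indicator is an inner product of $0/1$ vectors of norm at most $\sqrt\Lambda$.

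Thus $-s/(K\Lambda)$ is a bounded score with margin $\gamma/(K\Lambda)$, and Theorem 4.1 applies. ∎

### C.9 Proof of Theorem 4.3

*Upper bound.* For each of the at most $n^2$ positive distances $\delta$ in $V$, take the $(k,\delta/c,c/2,1)$-encoder of Theorem 3.5. For each of its coordinates $i$ and each $a\in[k]$, let $\mathcal A$ be the set of $k$-item bags $q'$ with $f_i(q')\ge a$. If $\mathcal A$ is nonempty, include the coordinate $d_\infty(\cdot,\mathcal A)$, which is $1$-Lipschitz.

Suppose $d_\infty(q,x)=\delta$. Then $f_i(q)>g_i(x)$ for some $i$. With $a=f_i(q)$ we have $q\in\mathcal A$. Every $q'\in\mathcal A$ has $f_i(q')>g_i(x)$, and hence $d_\infty(q',x)>\delta/c$. So this coordinate separates $q$ and $x$ by more than $\delta/c$.

*Lower bound.* Use the vocabulary of Section 3.1 with $L=\lceil26c\rceil$ and $p=\lfloor(k-1)/2\rfloor\ge k/3$. Then $cr<1/8$.

For $(t,h)\in\mathbb Z_L^p\times\mathbb Z$ with $0\le h\le k-p$, let $b(t,h)$ consist of the travellers, $h$ south poles and $k-p-h$ extra north poles. The set $S$ of Appendix C.1 shows that $d_\infty(b(t,0),b(t,1))\ge1$.

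Let $\sigma_j$ add $1$ to $t_j$ modulo $L$, and add $1$ to $h$ if $j$ wraps. These bijections of $\mathbb Z_L^p\times\mathbb Z$ commute, and each $\sigma_j^L$ sends $s=(t,h)$ to $s^+=(t,h+1)$. Applying any set of them once each moves the bag by at most $r$: wrapping travellers step to the south pole, and extra north poles take over their roles.

Suppose $d_\infty(q,x)\le\|\Phi(q)-\Phi(x)\|_\infty\le c\,d_\infty(q,x)$ for all $q,x$. For each $t$, there are a signed coordinate $\varphi=\pm\Phi_i\circ b$ and a number $\theta=\lceil2\varphi(t,0)\rceil/2$ with

$$\varphi(t,0)\le\theta,\qquad\varphi(t,1)\ge\theta+\tfrac12 .$$

Each coordinate ranges over an interval of length at most $2c$. So there are at most $2K(4c+2)\le12cK$ choices of $(\varphi,\theta)$. One choice serves a set $E_0$ of at least $L^p/(12cK)$ states $(t,0)$.

Put $E_j=E_{j-1}\cup\sigma_jE_{j-1}$ for $j\in[p]$. Every $s\in E_p$ has $0\le h\le p$, and satisfies $\varphi(s)<\theta+1/8$ and $\varphi(s^+)>\theta+3/8$. So no $E_j$ contains both $s$ and $s^+$.

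Consequently, along each orbit of $\sigma_j$, the set $E_{j-1}$ splits into maximal runs of at most $L$ consecutive states. Each run contributes one new state to $E_j$, so $|E_j|\ge(1+1/L)|E_{j-1}|$. Hence

$$kL^p\ \ge\ |E_p|\ \ge\ \frac{(1+1/L)^pL^p}{12cK}.$$

Finally, $(1+1/L)^p\ge e^{p/(L+1)}\ge e^{k/84c}$. ∎
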